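\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bS}{\mathbf S}
\newcommand{\bu}{\mathbf u}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\pf}[1]{\noindent\textbf{Proof of #1}\quad}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\sc\Large PCA Scores as an Independent Sample}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Functional or high-dimensional covariates are routinely replaced by their first $D$ scores from a Principal Component Analysis (PCA), and these dependent scores are then treated as an independent sample. Biau and Mas justified this practice for kernel estimates. We study it for all procedures at once, by comparing the laws of entire samples, responses included. For fixed $D$, under a Fisher information condition, the empirical scores and the true scores are mutually contiguous. We identify the limit of their total variation distance, which vanishes if and only if the principal subspace is self-consistent. Every rate in probability therefore carries over, and so does the law of every local estimate. We then let $D$ grow, for Gaussian curves with polynomially decaying eigenvalues and an arbitrary Lipschitz regression function. Reusing the PCA sample turns out to be indistinguishable from drawing a fresh one when $D\to\infty$ below $n^{1/3}$, up to a logarithmic factor, and perfectly distinguishable when $D/n^{1/3}\to\infty$.
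\end{abstract}

\section{Introduction}

Few statisticians smooth or classify directly in a space of large dimension. The usual practice is to run a Principal Component Analysis (PCA, see Jolliffe \cite{Jol}), keep $D$ scores per observation, and pass them to a method designed for independent data. The theory of that method does not apply as it stands, because every score depends on the whole sample through the estimated axes.

To be specific, let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)$, where $X$ is a centered, square integrable element of a separable Hilbert space $\mathcal F$ and $Y$ lies in a Polish space. The covariance operator $\Gamma$ of $X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $e_1,e_2,\ldots$ Let $E:\R^D\to\mathcal F$ be the isometry with columns $e_1,\ldots,e_D$, and let $\hat E$ be an isometry onto the span of the first $D$ eigenvectors of $n^{-1}\sum_{i\le n}\langle X_i,\cdot\rangle X_i$. We choose the basis of this span so that $E^*\hat E$ is symmetric and nonnegative. (The scores in the empirical eigenbasis can be recovered, up to signs, from the scores in this one.) There are three natural laws for $n$ training points followed by $n$ test points:
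\begin{align*}
P_n^{\rm o}&=\mbox{law of }(E^*X_i,Y_i)_{1\le i\le 2n}&&\mbox{(oracle)},\\
P_n^{\rm r}&=\mbox{law of }(\hat E^*X_i,Y_i)_{1\le i\le 2n}&&\mbox{(reuse of the PCA sample)},\\
P_n^{\rm s}&=\mbox{law of }(\hat E^*X_i,Y_i)_{n<i\le 3n}&&\mbox{(sample splitting)}.
\end{align*}
The first is a product law and the third is a mixture of product laws. The second is the one met in practice.

Biau and Mas \cite{BM} isolated this problem and pointed out that the distribution of the projected points is usually out of reach. For fixed $D>2$, they proved that the kernel estimate built on $\hat E$ is asymptotically equivalent to the one built on $E$, and they left growing $D$ open. Later work has also proceeded one estimate at a time. Mas and Ruymgaart \cite{MR} bound empirical projectors of growing rank, with an application to nonparametric regression. Mammen et al. \cite{MRS} and Forzani et al. \cite{FRS} analyse local smoothers with estimated covariates. Eckstein et al. \cite{EIT} treat kernel ridge regression after PCA through a stability inequality, and note that their bounds may be worse than the low-dimensional ones. In the other direction, Moscovich and Rosset \cite{MoR} show that unsupervised preprocessing can bias cross-validation, and Lee et al. \cite{LZW} show that fitted and predicted scores differ in high dimension.

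In this paper we compare the three laws themselves, so that no stability is required of the procedure applied afterwards. To our knowledge, no such comparison was available. There are two main results.
\begin{itemize}
\item For fixed $D$ and a general distribution with finite Fisher information, the three laws are mutually contiguous, and their total variation distances converge to those between three explicit Gaussian measures. The distance from $P_n^{\rm r}$ to $P_n^{\rm o}$ tends to zero if and only if $\E[X|E^*X,Y]=EE^*X$ (Theorem \ref{T1}).
\item For Gaussian $X$ with $\lambda_j\asymp j^{-a}$ and a Lipschitz regression function, the difference between reuse and splitting disappears as $D\to\infty$, provided $D$ stays below $n^{1/3}$ by a logarithmic factor. When $a>2$, both laws also merge with the oracle law. The exponent $1/3$ and the condition $a>2$ cannot be improved (Theorem \ref{T2}).
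\end{itemize}

Section 2 gives an exact formula for the distribution of the scores. Section 3 treats fixed $D$, and Section 4 draws consequences for regression. Section 5 deals with growing $D$. The technical lemmas are proved in Section 6.

\section{The distribution of PCA scores}

We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, $d$ for the total variation distance, and $d_H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$ for the Hellinger distance. Constants $C,c>0$ may change between occurrences. Put
$$\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_D),\quad U=E^*X,\quad V=X-EU,\quad W=(V,Y).$$
Let $\bX$, $\bU$, $\bV$ be the operators into $\R^n$ with rows $X_i$, $U_i$, $V_i$, $i\le n$, and let $\bS=\bX\hat E$ be the matrix of scores.

For given $\bV$, the map $\bU\mapsto\bS$ involves an eigenvalue problem, but its inverse is explicit. Let $\Omega$ be the set of $\bu\in\R^{n\times D}$ whose $D$ singular values all exceed $\|\bV\|_\infty$. For $\bu\in\Omega$, define
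\begin{equation}\label{psi}
M=\bu^T\bu,\quad B=\bV^*\bu M^{-1},\quad J=(I-B^*B)^{1/2},\quad \Psi(\bu)=(\bu-\bV B)J^{-1}.
\end{equation}
Since $\|B\|_\infty<1$ on $\Omega$, the map $\Psi$ is smooth there.

\begin{pro}\label{P1}
For $\bu\in\Omega$, one has $\bS=\bu$ if and only if $\bU=\Psi(\bu)$, and in that case $\hat E=EJ+B$. In particular $\Psi$ is injective. If $U$ has a conditional density $f(\cdot|W)$, then the conditional density of $\bS$ given $W_1,\ldots,W_n$ is, on $\Omega$,
$$|\det\Psi'(\bu)|\prod_{i=1}^nf\big(\Psi(\bu)_i\,|\,W_i\big).$$
\end{pro}

\pf{Proposition \ref{P1}}
Suppose that $\bS=\bu$, and write $\hat E=EJ_0+B_0$ with $E^*B_0=0$. The range of $\hat E$ is invariant under $\bX^*\bX$, so $\bX^*\bu=\hat EM$. Projecting orthogonally to $E$ gives $\bV^*\bu=B_0M$, that is, $B_0=B$. Next, $J_0$ is symmetric nonnegative and $J_0^2+B^*B=I$, so $J_0=J$. Thus $\bu=\bU J+\bV B$.

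Conversely, let $\bU=\Psi(\bu)$ and $F=EJ+B$. Then $F$ is an isometry and $\bX F=\bu$. Moreover $\bU^T\bu=J^{-1}(I-B^*B)M=JM$, whence $\bX^*\bX F=FM$. The eigenvalues of $M$ exceed $\|\bV\|_\infty^2$, while the $(D+1)$-th eigenvalue of $\bX\bX^*=\bU\bU^T+\bV\bV^*$ does not. Hence $F$ spans the leading eigenspace. As $E^*F$ is positive definite, $F=\hat E$. The density follows by a change of variables.\fin

\section{Equivalence for a fixed number of components}

In this section and the next, $D\ge1$ and the law of $(X,Y)$ are fixed.\medskip

\noindent\textbf{Assumption Set $\mathbf F$}
\begin{itemize}
\item[($\mathbf F1$)] $\E\|X\|^4<\infty$ and $\lambda_D>\lambda_{D+1}$.
\item[($\mathbf F2$)] Given $W$, the vector $U$ has a density $f(\cdot|W)$ whose square root lies in the Sobolev space $H^1(\R^D)$, and $s=\nabla_u\log f(U|W)$ satisfies $\E[(1+\|X\|^2)\|s\|^2]<\infty$.
\end{itemize}

No smoothness is required in the discarded directions. Condition ($\mathbf F2$) holds, for instance, if $X$ is Gaussian and $Y$ is a Lipschitz function of $X$ plus an independent noise with finite Fisher information. The Gaussian law may be replaced by any law under which $U$ is independent of $V$ and has a density $f_U$ with $\int(1+\|u\|^2)\|\nabla\sqrt{f_U}\|^2<\infty$. Some such condition is needed: for $Y=\langle X,e_1\rangle$ and a nondegenerate Gaussian $X$, the laws $P_n^{\rm r}$ and $P_n^{\rm o}$ are mutually singular.

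Let $\mathcal H$ be the space of Hilbert--Schmidt operators from $\R^D$ to the orthogonal complement of $e_1,\ldots,e_D$. Consider the square integrable random elements of $\mathcal H$
$$\eta=VU^T\Lambda^{-1}\quad\mbox{and}\quad\sigma=-Vs^T.$$
Call $g(u,w)$ \emph{elementary} if it is a constant plus a finite sum of products $g_1(u)g_2(w)$, with $g_1$ smooth and compactly supported and $g_2$ bounded. Such functions are dense in $L^2$. Integration by parts gives, for elementary $g$,
\begin{equation}\label{ipp}
\E[s|W]=0,\qquad \E[sU^T|W]=-I,\qquad \E[\sigma g]=\E[V(\nabla_ug)^T].
\end{equation}
Thus $\eta$ and $\sigma$ are centered, and $\E[\eta\langle\sigma,b\rangle]=\mathcal Tb$ for $b\in\mathcal H$, where $\mathcal Tb=\Gamma b\Lambda^{-1}$. The operator $\mathcal T$ is of trace class, and
$$\kappa=\det(I-\mathcal T)=\prod_{k\le D<j}(1-\lambda_j/\lambda_k)>0.$$

Let $L^2_0$ be the space of centered square integrable functions of $(U,W)$, and let $\G=(\G^1,\G^2,\G^3)$ consist of independent isonormal processes on $L_0^2$. Set
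$$H=(I-\mathcal T)^{-1}\G^1\eta,\qquad\hat\G^mg=\G^mg+\langle H,\E[\sigma g]\rangle,\quad m=1,2,3.$$
Here $H$ is the classical limit of the eigenvector errors (Dauxois et al. \cite{DPR}), and $\hat\G^1$ has the form of an empirical process limit with an estimated parameter (Durbin \cite{Dur}). We denote by $\gamma^{\rm o}$, $\gamma^{\rm r}$, $\gamma^{\rm s}$ the laws of $(\G^1,\G^2)$, $(\hat\G^1,\hat\G^2)$, $(\hat\G^2,\hat\G^3)$, all restricted to functions of $(U,Y)$.

\begin{theo}\label{T1}
Suppose that Assumption Set $\mathbf F$ holds.
\begin{itemize}
\item[$(i)$] The sequences $P_n^{\rm o}$, $P_n^{\rm r}$, $P_n^{\rm s}$ are mutually contiguous: events whose probability tends to zero under one of them have the same property under the others.
\item[$(ii)$] For ${\rm x},{\rm y}\in\{{\rm o},{\rm r},{\rm s}\}$, one has $d(P_n^{\rm x},P_n^{\rm y})\to d(\gamma^{\rm x},\gamma^{\rm y})<1$.
\item[$(iii)$] One has $d(P_n^{\rm r},P_n^{\rm o})\to0$ if and only if $\E[V|U,Y]=0$.
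\end{itemize}
\end{theo}

In the absence of a response, the condition in $(iii)$ is the self-consistency of the principal subspace in the sense of Tarpey and Flury \cite{TF}. It holds when $X$ is elliptical and $Y$ depends on $X$ only through $U$.

The proof rests on one lemma. Let $\mathsf P_n$ and $\mathsf Q_n$ be the laws of $(U_i,W_i)_{i\le3n}$ and $(\hat E^*X_i,W_i)_{i\le3n}$. Put $\G_n^mg=n^{-1/2}\sum_{(m-1)n<i\le mn}g(U_i,W_i)$, let $\mathcal I=\E[\sigma\otimes\sigma]$, and define
$$\ell(\G)=\kappa\exp\Big(\sum_{m=1}^3\langle\G^1\eta,\G^m\sigma\rangle-\frac32\langle\G^1\eta,\mathcal I\,\G^1\eta\rangle\Big).$$

\begin{lem}\label{LLR}
Under Assumption Set $\mathbf F$, there are functions $L_n\ge0$ such that $L_n\mathsf P_n\le\mathsf Q_n$ and $L_n-\ell(\G_n)\to0$ in $\mathsf P_n$-probability.
\end{lem}

\pf{Theorem \ref{T1}}
We use the Gaussian change of variables formula (Ramer \cite{Ram}; Bogachev \cite{Bog}, Chapter 6). If $N$ is of trace class and $I-N$ is invertible, then the law of $(I-N)^{-1}\G$ has density
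$$|\det(I-N)|\exp\big(\langle\G,N\G\rangle-\|N\G\|^2/2\big)$$
with respect to that of $\G$. On $(L_0^2)^3$, take
$$N(g^1,g^2,g^3)=\langle\sigma,\E[\eta g^1]\rangle\,(1,1,1).$$
Then $\det(I-N)=\det(I-\mathcal T)=\kappa$. Also $\hat\G^1\eta=\G^1\eta+\mathcal TH=H$, so that $(I-N)\hat\G=\G$. Therefore $L=\ell(\G)$ is the density of the law of $\hat\G$. In particular $\E L=1$ and $L>0$.

By Lemma \ref{LLR} and the central limit theorem in $\mathcal H$, $L_n\to L$ in distribution. As $\E L_n\le1$, Fatou's lemma gives $\E L_n\to1$. Hence $(L_n)$ is uniformly integrable and the mass of $\mathsf Q_n-L_n\mathsf P_n$ tends to zero. By Le Cam's first lemma \cite[Chapter 6]{vdV}, $\mathsf P_n$ and $\mathsf Q_n$ are mutually contiguous. Taking marginals proves $(i)$.

Fix $\varepsilon>0$. There are a finite vector $g$ of bounded elements of $L_0^2$ and a bounded Lipschitz function $\varphi$ with $\E|L-\varphi(\G g)|\le\varepsilon$. Joint convergence in distribution and uniform integrability yield
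\begin{equation}\label{app}
\lim_n\E|L_n-\varphi(\G_ng)|\le\varepsilon.
\end{equation}
Let $\bar g=\E[g|U,Y]$, and condition on the $(U_i,Y_i)$ of two of the three blocks. By Lindeberg's theorem, the conditional law of $\G_n^m(g-\bar g)$ for these blocks, jointly with $\G_n^mg$ for the remaining block, converges in probability to its Gaussian counterpart. Hence the conditional expectation of $\varphi(\G_ng)$ is $\bar\varphi(\G_n\bar g)+o_P(1)$. Here $\bar\varphi$ is the bounded continuous function such that $\bar\varphi(\G\bar g)$ is the conditional expectation of $\varphi(\G g)$ given the two restricted processes.

It follows that, for large $n$, each $P_n^{\rm x}$ is within $2\varepsilon$ in variation norm of a measure $\bar\varphi^{\rm x}(\G_n\bar g)P_n^{\rm o}$, while $\gamma^{\rm x}$ is within $\varepsilon$ of $\bar\varphi^{\rm x}(\G\bar g)\gamma^{\rm o}$. The distances between these approximations converge by the central limit theorem. Since $L>0$, the three Gaussian laws are equivalent. This proves $(ii)$.

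If $\E[V|U,Y]=0$, then (\ref{ipp}) and density give $\E[\sigma g]=0$ for all $g=g(U,Y)$, so $\gamma^{\rm r}=\gamma^{\rm o}$. Conversely, suppose that $\gamma^{\rm r}=\gamma^{\rm o}$, take such a $g$, and put $b=(I-\mathcal T)^{-1}\E[\sigma g]$. Comparing the variances of $\hat\G^2g$ and $\G^2g$ shows that
$$\langle\eta,b\rangle=\langle\Lambda^{-1}U,b^*V\rangle=0\quad\mbox{a.s.}$$
Since $U$ has a density given $V$, this forces $b^*V=0$ a.s. Hence $\mathcal Tb=0$, $b=\E[\sigma g]$ and $\|b\|_2^2=-\E[g\langle s,b^*V\rangle]=0$. By (\ref{ipp}), for every bounded $g_2$ and every $j>D$, the finite signed measure $\E[\langle V,e_j\rangle g_2(Y);U\in{\rm d}u]$ has zero gradient. It therefore vanishes, which means that $\E[V|U,Y]=0$.\fin

\section{Consequences for regression}

Local procedures do not need self-consistency. Given $h_n\to0$ and a sample $(u_i,y_i)_{i\le2n}$, let $\mathcal N_n$ consist of the new point $(u_{n+1},y_{n+1})$ and of all the triples $(i,u_i,y_i)$ with $i\le n$ and $\|u_i-u_{n+1}\|\le h_n$.

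\begin{cor}\label{C1}
Under Assumption Set $\mathbf F$, the total variation distance between the laws of $\mathcal N_n$ under $P_n^{\rm r}$ and under $P_n^{\rm o}$ tends to zero.
\end{cor}

\pf{Corollary \ref{C1}}
Work under $\mathsf P_n$, with $g$ and $\varphi$ as in (\ref{app}). The ball of radius $h_n$ around $U_{n+1}$ has vanishing probability. Given the new point, the variables $\E[g(U_i,W_i)|\mathcal N_n]$, $i\le n$, are thus i.i.d., centered, and of vanishing variance. So $\E[\G_ng|\mathcal N_n]=o_P(1)$, and by Lindeberg's theorem the conditional law of $\G_ng$ converges in probability to the law of $\G g$. Now (\ref{app}) gives $\limsup_n\E|\E[L_n|\mathcal N_n]-1|\le2\varepsilon$.\fin

The PCA-kernel estimate of \cite{BM}, evaluated at a new point, is a function of $\mathcal N_n$. Its law thus merges with that of the oracle estimate for every $D\ge1$, every compactly supported kernel and every bandwidth tending to zero. The same is true of local polynomials, local medians, $k$-nearest neighbor rules with $k=o(n)$, and the confidence intervals built from the same local data.

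For global procedures, let $Y$ be real and integrable, put $r^D(u)=\E[Y|U=u]$, and let $\mu$ be the law of $X$. Consider any measurable regression rule on $\R^D$. Call $r_n$ its output on $(U_i,Y_i)_{i\le n}$, and $\hat r_n$ its output on $(\hat E^*X_i,Y_i)_{i\le n}$.

\begin{cor}\label{C2}
Suppose that Assumption Set $\mathbf F$ holds, that $r^D$ is bounded and Lipschitz, and that the outputs of the rule are uniformly bounded. If $\int(r_n-r^D)^2(E^*x)\mu({\rm d}x)=\mathcal O_P(v_n)$, then
$$\int\big(\hat r_n(\hat E^*x)-r^D(E^*x)\big)^2\mu({\rm d}x)=\mathcal O_P(v_n+1/n).$$
\end{cor}

\pf{Corollary \ref{C2}}
Let $\nu$ and $\hat\nu$ be the images of $\mu$ under $E^*$ and $\hat E^*$. By contiguity, $\|\hat r_n-r^D\|^2_{L^2(\nu)}=\mathcal O_P(v_n)$. Under ($\mathbf F1$) we have $\|\hat E-E\|_2=\mathcal O_P(n^{-1/2})$, see \cite{DPR}.

Given $W$, a translation of $U$ by $b$ moves $\sqrt f$ in $L^2$ by at most $\|b\|\,\|\nabla\sqrt f\|_{L^2}$. A linear map $J$ close to $I$ moves it by at most $C\|J-I\|_\infty(1+\|\,\|u\|\nabla\sqrt f\|_{L^2})$. Since $\hat E^*X=JU+B^*V$, condition ($\mathbf F2$) gives $d_H(\hat\nu,\nu)=\mathcal O_P(n^{-1/2})$. It remains to apply
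$$\|g\|_{L^2(\hat\nu)}\le\|g\|_{L^2(\nu)}+d_H(\hat\nu,\nu)\sup|g|$$
to $g=\hat r_n-r^D$, and to use the Lipschitz property of $r^D$.\fin

In particular, under these assumptions, clipped kernel ridge regression keeps its $D$-dimensional rate in probability after PCA, without the additional unlabelled sample used for this purpose in \cite{EIT}. Note that our conclusions hold in law or in probability, whereas those of \cite{BM} hold almost surely and in mean square, under different hypotheses.

\section{A growing number of components}

We now let $D=D_n$. The law of $(X,Y)$ may depend on $n$, provided the constants $a>1$ and $c_0$ below do not.\medskip

\noindent\textbf{Assumption Set $\mathbf G$}
\begin{itemize}
\item[($\mathbf G1$)] $X$ is Gaussian and, for all $j\ge1$, $c_0^{-1}j^{-a}\le\lambda_j\le c_0j^{-a}$ and $\lambda_j-\lambda_{j+1}\ge c_0^{-1}j^{-a-1}$.
\item[($\mathbf G2$)] Given $X$, the response has law $q_{r(X)}$, where $r:\mathcal F\to\R$ is $1$-Lipschitz and $d_H(q_t,q_{t'})\le c_0|t-t'|$.
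\end{itemize}

The eigenvalue conditions are the usual ones in functional regression (Hall and Horowitz \cite{HH}), and Brownian motion has $a=2$. Condition ($\mathbf G2$) covers regression with Gaussian noise and classification with Lipschitz log-odds. The function $r$ may depend on all the coordinates of $X$.

Let $d_*$ be the total variation distance restricted to events that are unchanged when a single orthogonal matrix is applied to all the scores. This restriction only removes the arbitrary choice of a basis. It leaves all statistics computed from the responses and from the scores in the empirical eigenbasis, with random signs.

\begin{theo}\label{T2}
There is an absolute constant $b_0$ such that, under Assumption Set $\mathbf G$, the following holds with $C=C(a,c_0)$.
\begin{itemize}
\item[$(i)$] If $D^3\le n/\log^{b_0}n$, then $d_*(P_n^{\rm r},P_n^{\rm s})\le CD^{(1-a)/2}+o(1)$.
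\item[$(ii)$] In the same range, $d_*(P_n^{\rm r},P_n^{\rm o})\le CD^{1-a/2}\sqrt{\log(eD)}+o(1)$.
\item[$(iii)$] If $D^3/n\to\infty$ and $D\le n/2$, then both distances tend to $1$.
\end{itemize}
\end{theo}

Under $P_n^{\rm s}$ the observations are exactly i.i.d. given $\hat E$. So, when $D\to\infty$ in the range of $(i)$, any basis-free event that has a guaranteed probability for all i.i.d. training and test samples keeps that guarantee, up to $o(1)$, when the PCA sample is reused. We do not settle the logarithmic window between $(i)$ and $(iii)$.

Until the proof of $(iii)$, we assume $D^3\le n/\log^{b_0}n$. We write $Z=\tO(v)$ if $|Z|\le v\log^bn$ for an absolute constant $b$, with probability tending to one, simultaneously for all the indices involved. We take $b_0$ so large that each term $\tO(D^3/n)$ or $\tO(D^{3/2}/\sqrt n)$ below tends to zero. We identify $\mathcal F$ with $\ell^2$ through $(e_j)$, and call an array \emph{standard} if its entries are independent $\mathcal N(0,1)$ variables.

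The proof is a coupling under which the scores coincide exactly. It uses two lemmas.

\begin{lem}\label{LR}
Let $A,A'$ map $\R^D$ into a Hilbert space, with the same invertible Gram matrix $M=A^*A=A'^*A'$. If $\varrho=\|(A-A')M^{-1/2}\|_2<1/2$, there is an orthogonal operator $R=R(A,A')$ with $RA=A'$ and $\|R-I\|_2\le4\varrho$. It fixes the vectors orthogonal to both ranges, and $R(OA,OA')=OR(A,A')O^*$ for orthogonal $O$.
\end{lem}

When these hypotheses fail, we set $R(A,A')=I$.

\begin{lem}\label{LS}
Let $G$ be a standard array with columns $g_j\in\R^n$, $j\le p$, where $p\in\{D,\infty\}$, and let $\Gamma_p={\rm diag}(\lambda_j)_{j\le p}$. One can multiply the first $D$ columns by factors $1+\tO(D/n)$, depending only on $G^TG$, so that the resulting array $G^\star$ has two properties:
\begin{itemize}
\item[$(i)$] its law is at total variation distance $o(1)$ from that of $G$;
\item[$(ii)$] with probability tending to one, the $k$-th eigenvalue of $n^{-1}\Gamma_p^{1/2}G^{\star T}G^\star\Gamma_p^{1/2}$ equals $\lambda_k\|g_k\|^2/n$ for all $k\le D$.
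\end{itemize}
\end{lem}

\pf{Theorem \ref{T2}}
\emph{Step 1: a conditionally independent model.} Let $G=(G_1,G_2)$ be standard with $n$ rows, where $G_1$ holds the first $D$ columns. Put
$$O=G_1(G_1^TG_1)^{-1/2},\qquad\Xi=G_2^TO,\qquad G^\circ=\big(G_1,\;G_2+O(\Xi'-\Xi)^T\big),$$
where $\Xi'$ is a copy of $\Xi$ independent of $G$. Conditioning on $G_1$ shows that $\Xi$ and $G^\circ$ are independent standard arrays. With $c_{jk}=\lambda_j/(\lambda_k-\lambda_j)$, define
$$\Theta=\big(c_{jk}\Xi_{jk}/\sqrt n\big)_{j>D,\,k\le D},\qquad F=\binom I\Theta(I+\Theta^T\Theta)^{-1/2}.$$
Then $F$ is an isometry and $(F-E)^T(F-E)\le\Theta^T\Theta$. By (\ref{sums2}) and (\ref{sums3}) below, $\|\Theta\|_2=\tO(D/\sqrt n)$.

Let $\mathsf R_n$ be the law of $(\Lambda^{1/2}F^T\xi_i,Y_i)_{i\le3n}$, where the $\xi_i$ are standard sequences, independent of each other and of $\Xi$, and $Y_i$ is drawn from $q_{r(\Gamma^{1/2}\xi_i)}$. This law is exchangeable. Assertion $(i)$ will therefore follow, by taking marginals, from
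\begin{equation}\label{goal}
d_*\big(\mbox{law of }(\hat E^*X_i,Y_i)_{i\le3n},\;\mathsf R_n\big)\le C\sqrt{D\lambda_D}+o(1).
\end{equation}

\emph{Step 2: matching the eigenvalues.} Let $R_0=R(E,F)$, and let $\mathcal E$ be the sum of the ranges of $E$ and $F$. Write the restriction of $G^\circ$ to $\mathcal E$ in polar form $O_{\mathcal E}P$. Define $G'=O_{\mathcal E}R_0PR_0^T$ on $\mathcal E$ and $G'=G^\circ$ on $\mathcal E^\perp$.

Given $\Xi$, the factors $O_{\mathcal E}$ and $P$ are independent, and the law of $P$ is invariant under orthogonal conjugation. So $G'$ is standard and independent of $\Xi$. With probability tending to one, $R_0E=F$, and then $G'F$ has Gram matrix $G_1^TG_1$. The usual bounds on Gaussian singular values \cite{DS} give
$$\|G'-G^\circ\|_2\le2\|P-\sqrt nI\|_\infty\|R_0-I\|_2=\tO(D^{3/2}/\sqrt n).$$
Now apply Lemma \ref{LS} to $G$ and to $G'F$, and set
$$\hat G=G^\star,\qquad\check G=G'+\big((G'F)^\star-G'F\big)F^T.$$
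Up to $o(1)$ in total variation, $\hat G$ is standard, and $\check G$ is standard and independent of $\Xi$. Moreover,
\begin{equation}\label{close}
\|\hat G-G\|_2+\|\check G-G^\circ\|_2=\tO(D^{3/2}/\sqrt n).
\end{equation}

With probability tending to one, the samples $\hat G\Gamma^{1/2}$ and $\check GF\Lambda^{1/2}$ have the same first $D$ empirical eigenvalues $\hat\lambda_k$. Let $\hat E_0$ and $O_1$ be their matrices of first $D$ eigenvectors, with nonnegative diagonals, and put
$$\Phi=\Gamma^{1/2}\hat E_0\Lambda^{-1/2},\qquad\Phi_0=\Lambda^{1/2}O_1\Lambda^{-1/2},\qquad\Phi'=F\Phi_0.$$
The scores of the two samples in their own eigenbases are $A\Lambda^{1/2}$ and $A'\Lambda^{1/2}$, where $A=\hat G\Phi$ and $A'=\check G\Phi'$. Both $A$ and $A'$ have Gram matrix $n\,{\rm diag}(\hat\lambda_k/\lambda_k)$. Technical Lemma \ref{LC} shows that
\begin{gather}
\|(\Phi-\Phi')\Lambda^{1/2}\|_2+n^{-1/2}\|(A-A')\Lambda^{1/2}\|_2+\|\Phi^T\Phi-\Phi'^T\Phi'\|_2=\tO(D^{3/2}/n),\label{c1}\\
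\|\Phi-\Phi'\|_2+n^{-1/2}\|A-A'\|_2=\tO(D^2/n),\label{c2}\\
\|\Phi'^T\Phi'-I\|_\infty=o(1),\qquad\|\Gamma^{1/2}(I-\hat E_0\hat E_0^T)\|_\infty^2\le C\lambda_D,\label{c3}
\end{gather}
with probability tending to one. The estimates in the next two steps are made on this event.

\emph{Step 3: matching the training scores.} Let $Q=R(A,A')$. If $G$ is multiplied on the left by an orthogonal matrix, then so are $\hat G$, $\check G$ and $Q\hat G$. Thus $Q\hat G$ and $\hat G$ have left-invariant laws and lie in the same orbit, so they have the same law.

We take the rows of $Q\hat G\Gamma^{1/2}$ as training covariates in the PCA model, and those of $\check G\Gamma^{1/2}$ in the model $\mathsf R_n$. The scores agree up to the orthogonal matrix $O_1$, since
$$QA\Lambda^{1/2}=A'\Lambda^{1/2}=\check GF\Lambda^{1/2}O_1.$$
Splitting $\ell^2$ into the range of $\hat E_0$ and its complement, we get from Lemma \ref{LR}
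\begin{align}
\|(Q-I)\hat G\Gamma^{1/2}\|_2&\le\|(A'-A)\Lambda^{1/2}\|_2+\|Q-I\|_2(n\hat\lambda_D)^{1/2}\notag\\
&\le C\|(A'-A)\Lambda^{1/2}\|_2=o(1).\label{rot}
\end{align}

\emph{Step 4: matching the test scores.} Put
\begin{gather*}
\Phi''=\Phi'(\Phi'^T\Phi')^{-1/2}(\Phi^T\Phi)^{1/2},\qquad R_1=R(\Phi,\Phi''),\\
T=I+\Phi'(\Phi'^T\Phi')^{-1}(\Phi''-\Phi')^T.
\end{gather*}
By (\ref{c1}) and (\ref{c3}), $\|T-I\|_2\le C\|\Phi''-\Phi'\|_2=o(n^{-1/2})$. Draw fresh standard sequences $\xi_i$, $n<i\le3n$, for the PCA model, and use $\xi_i'=TR_1\xi_i$ in the other one. Given everything else, the Kullback--Leibler divergence of $(\xi_i')$ from a standard array is $\mathcal O(n\|T-I\|_2^2)=o(1)$. Moreover $\Phi'^T\xi_i'=\Phi''^TR_1\xi_i=\Phi^T\xi_i$, so the test scores agree up to the same matrix $O_1$. By (\ref{c3}),
$$\|\Gamma^{1/2}(R_1-I)\|_2=\|(R_1-I)\Gamma^{1/2}\|_2\le\|(\Phi''-\Phi)\Lambda^{1/2}\|_2+C\sqrt{\lambda_D}\,\|\Phi''-\Phi\|_2,$$
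which is $o(n^{-1/2})$ by (\ref{c1}). Hence
\begin{equation}\label{test}
\sum_{n<i\le3n}\|\Gamma^{1/2}(\xi_i'-\xi_i)\|^2=o_P(1).
\end{equation}

\emph{Step 5: matching the responses.} By ($\mathbf G2$), the responses attached to covariates $(x_i)$ and $(x_i')$ can be coupled so that they all agree, except with probability at most $c_0\big(\sum_i(r(x_i)-r(x_i'))^2\big)^{1/2}$. In view of (\ref{close}), (\ref{rot}) and (\ref{test}), it remains to compare the rows $x_i$ of $G\Gamma^{1/2}$ with the rows $x_i^\circ$ of $G^\circ\Gamma^{1/2}$.

These rows share their first $D$ coordinates. Given $G_1$, the remaining parts of the $i$-th rows of $G$ and $G^\circ$ are standard sequences with coordinatewise correlation $1-(OO^T)_{ii}$. For standard sequences $\xi,\xi^\circ$ with correlation $\theta\in[0,1]$, the Hermite expansion and the inequality $1-\theta^m\le m(1-\theta)$ give
$$\E(g(\xi)-g(\xi^\circ))^2\le2(1-\theta)\,\E\|\nabla g(\xi)\|^2.$$
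As a function of the standardized coordinates beyond $D$, $r$ is $\sqrt{\lambda_{D+1}}$-Lipschitz. Therefore
$$\E\sum_{i\le n}(r(x_i)-r(x_i^\circ))^2\le2\lambda_{D+1}\,\E\,{\rm tr}(OO^T)=2D\lambda_{D+1}.$$
This proves (\ref{goal}), and hence $(i)$.

\emph{Step 6: the oracle law.} Couple the oracle model, driven by $\xi_i$, with $\mathsf R_n$, driven by $R_0\xi_i$. When $R_0E=F$ the scores coincide, and
$$\|\Gamma^{1/2}(R_0-I)\|_2\le\|(F-E)\Lambda^{1/2}\|_2+4\sqrt{\lambda_D}\,\|F-E\|_2\le5\|\Theta\Lambda^{1/2}\|_2.$$
By (\ref{sums2}) and (\ref{sums3}),
$$n\,\E\|\Theta\Lambda^{1/2}\|_2^2=\sum_{k\le D<j}\lambda_kc_{jk}^2\le C\lambda_DD^2\log(eD).$$
Coupling the responses as in Step 5, and using (\ref{goal}), gives $(ii)$.

\emph{Step 7: the lower bound.} We detect the upward bias of the leading eigenvalues, known since Lawley \cite{Law}. Let $Z_n$ be the log-determinant of the Gram matrix of the training scores minus that of the test scores. By Bartlett's decomposition, $\log\det(G_1^TG_1)$ is a sum of independent variables $\log\chi^2_{n-k+1}$, $k\le D$, so its variance is $\mathcal O(D/n)$. Thus $Z_n=\mathcal O_P(\sqrt{D/n})$ under $P_n^{\rm o}$ and under $P_n^{\rm s}$.

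Under $P_n^{\rm r}$, write $\bX=G\Gamma^{1/2}$. By interlacing, the conditional covariance $\hat E^*\Gamma\hat E$ of the test scores has determinant at most $\det\Lambda$, while
$$\det(\bS^T\bS)\ge\det(O^T\bX\bX^*O)=\det\Big(O^TG_1\Lambda G_1^TO+\Xi^T{\rm diag}(\lambda_j)_{j>D}\,\Xi\Big).$$
The first matrix in the last sum has determinant $\det\Lambda\det(G_1^TG_1)$. With probability tending to one, its $k$-th eigenvalue is at most $4n\lambda_k$ for all $k$, and the second matrix is at least $\lambda_{5D}(D/4)I$ (keep $4D$ rows of $\Xi$ and use \cite{DS}). Consequently,
$$Z_n\ge\sum_{k\le D}\log\Big(1+\frac{D\lambda_{5D}}{16n\lambda_k}\Big)-\mathcal O_P\big(\sqrt{D/n}\big)\ge\frac{cD^2}n-\mathcal O_P\big(\sqrt{D/n}\big).$$
When $D^3/n\to\infty$, the invariant event $\{Z_n>cD^2/(2n)\}$ separates the laws.\fin

The condition $a>2$ in $(ii)$ is not an artefact of the proof. Take $\lambda_j=j^{-a}$ and $Y=\langle X,e_{D+1}\rangle+\epsilon$, with an independent $\epsilon\sim\mathcal N(0,1)$. Consider, up to sign, the inner product of the training responses with the $D$-th left singular vector of the training scores. Under $P_n^{\rm o}$ it has law $\mathcal N(0,1+\lambda_{D+1})$. Under $P_n^{\rm r}$ it is a standard normal variable plus the independent term $(n\hat\lambda_D)^{1/2}\langle\hat e_D,e_{D+1}\rangle$. When $D\to\infty$ in the range of $(i)$, Lemma \ref{LP} shows that this term is asymptotically normal with standard deviation $D^{1-a/2}/a$. Thus, for $a\le2$, reuse merges with splitting, but in this example neither merges with the oracle.

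\section{Proofs}

\subsection{Proof of Lemma \ref{LLR}}

The likelihood has to be expanded at a parameter that depends on the data, whereas ($\mathbf F2$) gives no pointwise control of $f$. We therefore differentiate along a path of injective maps, in the spirit of quasi-invariance arguments for flows (Cruzeiro \cite{Cru}).

Let $\bu$ now have $3n$ rows. The set $\Omega$ and the quantities $M$, $B$ of (\ref{psi}) still refer to the first $n$ rows. For $t\in[0,1]$, let $J_t=(I-tB^*B)^{1/2}$ and let $\Psi_t(\bu)$ have rows
$$u_i(t)=J_t^{-1}(u_i-tB^*V_i),\quad i\le3n.$$
By Proposition \ref{P1} with $\sqrt t\,\bV$ in place of $\bV$, each $\Psi_t$ is injective on $\Omega$. Put $\rho(\bu)=\prod_{i\le3n}f(u_i|W_i)^{1/2}$ and
$$L_n=\mathbf 1_{\Omega\cap\{\rho>0\}}\,|\det\Psi_1'|\,(\rho\circ\Psi_1)^2/\rho^2.$$
The same proposition gives $L_n\mathsf P_n\le\mathsf Q_n$.

Fix $R>0$, and let $\mathcal K_n$ be the event on which
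$$\|B\|_2\le R/\sqrt n,\qquad\sum_{i\le3n}(\|u_i\|^2+\|V_i\|^2)\le Rn,$$
and $M/n$, $\bV^*\bV/n$ are within $\delta_n$ of $\Lambda$, $\E[V\otimes V]$ in trace norm. If $\delta_n\to0$ slowly enough, then $\liminf_n\mathsf P_n(\mathcal K_n)\to1$ as $R\to\infty$, by ($\mathbf F1$) and the law of large numbers for trace class operators. For large $n$, $\mathcal K_n$ implies $\bu\in\Omega$. We work on $\mathcal K_n$, with constants depending on $R$.

\emph{The Jacobian.} On the first $n$ rows, the differential of $\Psi_t$ in the direction $\mathbf h$ satisfies
$${\rm d}\Psi_t\,J_t=\big(\mathbf h-t\bV\bV^*\mathbf hM^{-1}\big)+\big(t\bV B\,{\rm d}M\,M^{-1}-\Psi_t\,{\rm d}J_t\big).$$
The first bracket is a linear map of $\mathbf h$ with uniformly bounded inverse, because $\lambda_{D+1}<\lambda_D$. Its determinant is $\prod_k\det(I-t\bV^*\bV/m_k)$, where the $m_k$ are the eigenvalues of $M$. For $\|\mathbf h\|_2=1$, we have ${\rm d}M=\mathcal O(\sqrt n)$, ${\rm d}B=\mathcal O(n^{-1/2})$ and ${\rm d}J_t=\mathcal O(1/n)$. So the second bracket has norm $\mathcal O(n^{-1/2})$, and its rank is at most $2D^2$. The other rows contribute a triangular block. Hence, uniformly on $\mathcal K_n$ and in $t$,
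\begin{equation}\label{jac}
\det\Psi_t'=(\det J_t)^{-3n}\Big(\prod_{k\le D<j}(1-t\lambda_j/\lambda_k)+o(1)\Big)\ge\kappa/2,
\end{equation}
and $(\det J_t)^{-3n}$ is bounded. By injectivity, for fixed $(W_i)$ and every $g\ge0$,
\begin{equation}\label{cv}
\int_{\mathcal K_n}g(\Psi_t(\bu))\,{\rm d}\bu\le\frac2\kappa\int g(\bu)\,{\rm d}\bu.
\end{equation}

\emph{A differential equation.} Let $\chi(t)=(\det J_t)^{-3n/2}\rho(\Psi_t(\bu))$ and $A_n=\sqrt nB$. Consider the following functions of $\bu$:
$$\Sigma_n=n^{-1/2}\sum_{i\le3n}\sigma(u_i,W_i),\qquad\Sigma_n'=n^{-1/2}\sum_{i\le3n}\big(s(u_i,W_i)u_i^T+I\big).$$
With $N_t=J_t^{-2}B^*B/2=\mathcal O(1/n)$, we have $\dot u_i(t)=N_tu_i(t)-J_t^{-1}B^*V_i$. Therefore
$$2\dot\chi=\chi\Big(\langle\Sigma_n\circ\Psi_t,A_nJ_t^{-1}\rangle+\sqrt n\,\langle\Sigma_n'\circ\Psi_t,N_t\rangle\Big).$$
This holds in integrated form for almost every $\bu\in\mathcal K_n$. Indeed, one may approximate $\rho$ in $H^1(\R^{3nD})$ by smooth functions and pass to the limit in the chain rule by (\ref{cv}).

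Fix $\varepsilon\in(0,1)$. Choose a centered function $\zeta$ with values in a finite-dimensional subspace of $\mathcal H$, with elementary coordinates, such that $\E\|\zeta-\sigma\|_2^2\le\varepsilon^2$. Define $\tilde\Sigma_n$ like $\Sigma_n$, with $\zeta$ in place of $\sigma$. Then $2\dot\chi=\alpha\chi+\beta$, where $\alpha(t)=\langle\tilde\Sigma_n\circ\Psi_t,A_n\rangle$ and
$$|\beta(t)|\le C\Big[\rho\,\Big(\|\Sigma_n-\tilde\Sigma_n\|_2+n^{-1/2}(\|\Sigma_n\|_2+\|\Sigma_n'\|_2)\Big)\Big]\circ\Psi_t.$$
Under $\mathsf P_n$, the three sums on the right have centered i.i.d. terms. So (\ref{cv}) gives
\begin{equation}\label{beta}
\E\Big[\mathbf 1_{\mathcal K_n}\int_0^1\big(\beta(t)/\chi(0)\big)^2{\rm d}t\Big]\le C(\varepsilon^2+1/n),
\end{equation}
with $C$ independent of $\varepsilon$.

Next, $u_i(t)-u_i=-tn^{-1/2}A_n^*V_i+\mathcal O((\|u_i\|+\|V_i\|)/n)$, and $\zeta$ has bounded derivatives in $u$. Taylor's formula, the law of large numbers and (\ref{ipp}) yield, uniformly in $t$,
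$$\alpha(t)=\langle\tilde\Sigma_n,A_n\rangle-3t\,\langle A_n,\E[\zeta\otimes\sigma]A_n\rangle+o_P(1).$$
In particular, $\sup_t|\alpha(t)|$ is asymptotically tight, uniformly in $\varepsilon$. Finally,
$$\frac{\chi(1)}{\chi(0)}=\exp\Big(\frac12\int_0^1\alpha\Big)+\frac12\int_0^1\exp\Big(\frac12\int_t^1\alpha\Big)\frac{\beta(t)}{\chi(0)}\,{\rm d}t.$$
Use (\ref{beta}), and let $n\to\infty$, then $\varepsilon\to0$, then $R\to\infty$. We obtain
$$\chi(1)^2/\chi(0)^2=\exp\big(\langle\Sigma_n,A_n\rangle-\tfrac32\langle A_n,\mathcal IA_n\rangle\big)+o_P(1).$$
Since $A_n=\G_n^1\eta+o_P(1)$, the lemma follows from (\ref{jac}).\fin

\subsection{Proof of Lemma \ref{LR}}

This is the direct rotation of Davis and Kahan \cite{DK}, adapted to frames. We may assume that $M=I$. Let $T=A'A^*+(I-A'A'^*)(I-AA^*)$. Then
$$T-I=(A'-A)A^*-A'(A'-A)^*(I-AA^*),$$
so $\|T-I\|_2\le2\varrho<1$. We have $TA=A'$, and $T^*T$ is the identity on the range of $A$. Hence $R=T(T^*T)^{-1/2}$ maps $A$ to $A'$. It is the orthogonal operator nearest to $T$, so $\|R-I\|_2\le2\|T-I\|_2$. The last two properties are clear from the formula.\fin

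\subsection{A perturbation lemma}

From now on, ($\mathbf G1$) holds and $D^3\le n/\log^{b_0}n$. Set
$$w_j=\max(1,\log j/\log n),\qquad\|v\|_w=\sum_jw_j|v_j|,\qquad\tau_k=\frac D{\sqrt{D-k+1}}.$$
Note that $\sqrt D\le\tau_k\le D$ for $k\le D$. Condition ($\mathbf G1$) implies
$$\frac{\max(\lambda_j,\lambda_k)}{|\lambda_j-\lambda_k|}\le C\Big(1+\frac k{|j-k|}\Big),\qquad\sum_{j>m}\lambda_jw_j^2\le Cm\lambda_m\quad(m\le n).$$
Summing separately over $j\le2k$ and $j>2k$, we get, for $k\le D$,
\begin{gather}
\sum_{j\ne k}|c_{jk}|w_j^2=\tO(D),\qquad\sum_{j\le D,\,j\ne k}|c_{jk}|\tau_j=\tO(D\tau_k),\label{sums1}\\
\sum_{j\ne k}\frac{\lambda_k}{\lambda_j}c_{jk}^2w_j^2\le CD^2,\qquad\sum_{j>D}\frac{\lambda_k}{\lambda_j}c_{jk}^2w_j^2\le C\tau_k^2.\label{sums2}
\end{gather}
The second bound in (\ref{sums1}) uses $\sum_{y\le D,\,y\ne x}|x-y|^{-1}y^{-1/2}\le Cx^{-1/2}\log(eD)$. Since $a>1$, we also have
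\begin{equation}\label{sums3}
\sum_{k\le D}\tau_k^2\le D^2\log(eD),\qquad\sum_{k\le D}\lambda_k\tau_k^2\le CD.
\end{equation}

To an array $G$ with $n$ rows we attach $\Delta=G^TG/n-I$. Let $\varepsilon_n=C_0\sqrt{\log n/n}$, with $C_0$ large. If $G$ is standard, Bernstein's inequality and a union bound show that $|\Delta_{jk}|\le\varepsilon_nw_jw_k/2$ for all $j,k$, with probability tending to one. Call a symmetric array \emph{admissible} if $|\Delta_{jk}|\le10\varepsilon_nw_jw_k$ for all $j,k$. The next lemma is a weighted, coordinatewise form of the relative perturbation bounds of Jirak and Wahl \cite{JW}.

\begin{lem}\label{LP}
Let $\Delta$ be admissible, of size $p\in\{D,\infty\}$. Let $(\hat\lambda_k,\hat e_k)$ be the eigenpairs of $\Gamma_p^{1/2}(I+\Delta)\Gamma_p^{1/2}$, with $\hat e_{kk}\ge0$, and put $\phi_k=(\phi_{jk})_j=\Gamma_p^{1/2}\hat e_k/\sqrt{\lambda_k}$. For large $n$, the first $D$ eigenvalues are simple and, uniformly in $\Delta$, $k\le D$ and $j\ne k$,
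\begin{align*}
\hat\lambda_k/\lambda_k&=1+\Delta_{kk}+\tO(D/n),&1-\phi_{kk}^2&=\tO(D^2/n),\\
(\Delta\phi_k)_j&=\Delta_{jk}+\tO(w_jD/n),&\phi_{jk}&=c_{jk}\big(\Delta_{jk}+\tO(w_jD/n)\big).
\end{align*}
Moreover $\|\phi_k\|_w\le2$ and $|\hat\lambda_k-\lambda_j|\ge|\lambda_k-\lambda_j|/2$.
\end{lem}

\pf{Lemma \ref{LP}}
The eigenvalue equation and the normalization read
\begin{equation}\label{eig}
(\hat\lambda_k-\lambda_j)\phi_{jk}=\lambda_j(\Delta\phi_k)_j,\qquad\sum_j\frac{\lambda_k}{\lambda_j}\phi_{jk}^2=1.
\end{equation}
By the Cauchy--Schwarz inequality, $\|\phi_k\|_w<\infty$. Thus every eigenvalue $z$ satisfies $1\le10\varepsilon_n\sum_j\lambda_jw_j^2/|z-\lambda_j|$. By (\ref{sums1}), this excludes $z=2\lambda_1$ and $z=(\lambda_k+\lambda_{k+1})/2$ for $k\le D$. The same holds for $t\Delta$, $0\le t\le1$. By continuity in $t$, each $\hat\lambda_k$ stays alone between the two excluded points that surround $\lambda_k$. This gives simplicity and the last inequality of the lemma.

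Now (\ref{eig}) yields $|\phi_{jk}|\le20\varepsilon_n|c_{jk}|w_j\|\phi_k\|_w$ for $j\ne k$. By (\ref{sums1}), it follows that $\|\phi_k\|_w\le2$ and $\sum_{j\ne k}w_j|\phi_{jk}|=\tO(D/\sqrt n)$. The bound on $1-\phi_{kk}^2$ comes from (\ref{sums2}), and the expansion of $(\Delta\phi_k)_j$ follows for all $j$, including $j=k$. Taking $j=k$ in (\ref{eig}) gives the expansion of $\hat\lambda_k$. Hence $\lambda_j/(\hat\lambda_k-\lambda_j)=c_{jk}(1+\tO(D/\sqrt n))$, which gives that of $\phi_{jk}$.\fin

\subsection{Proof of Lemma \ref{LS}}

The vector $x=(\log(\|g_k\|^2/n))_{k\le D}$ has density
$$\pi(x)\propto\exp\Big(\frac n2\sum_k(x_k-e^{x_k})\Big).$$
It is independent of the directions of $g_1,\ldots,g_D$ and of the other columns, on which we condition. With probability tending to one, the array $\Delta(y)$ obtained by replacing $x$ with $y$ is admissible for all $y$ in the cube $\mathcal C=[-2\varepsilon_n,2\varepsilon_n]^D$.

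Write $\log(\hat\lambda_k(y)/\lambda_k)=y_k+\delta_k(y)$. By Lemma \ref{LP}, $\delta_k=\tO(D/n)$ on $\mathcal C$. Differentiating a simple eigenvalue gives
$$\partial\log\hat\lambda_k/\partial y_j=\hat e_{jk}^2.$$
So the absolute row sums of the matrix $\delta'$ are at most $2\max_k(1-\hat e_{kk}^2)=\tO(D^2/n)$. Consequently, $y\mapsto y+\delta(y)$ is injective on $\mathcal C$, its image contains $[-\varepsilon_n,\varepsilon_n]^D$, and its Jacobian is $1+\tO(D^3/n)$.

Let $x^\star$ be the preimage of $x$ when there is one, and $x^\star=x$ otherwise. Define $G^\star$ by replacing $x$ with $x^\star$. Property $(ii)$ and the size of the factors are then clear.

The law of $x^\star$ dominates $\mathbf 1_{\mathcal C}(y)\,\pi(y+\delta(y))\det(I+\delta'(y))\,{\rm d}y$. On $\mathcal C$ we have $\delta_k(y)=\delta_k(0)+\tO(D^2/n^{3/2})$, and therefore
$$\log\frac{\pi(y+\delta(y))}{\pi(y)}=\frac n2\sum_k(1-e^{y_k})\delta_k(0)+\tO(D^3/n).$$
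Under $\pi$, the first term is centered, with variance $\frac n2\sum_k\delta_k(0)^2=\tO(D^3/n)$. So the ratio of the dominated density to $\pi$ tends to one in probability, which proves $(i)$.\fin

\subsection{Comparison of the two eigenproblems}

\begin{lem}\label{LC}
In the construction of Section 5, the bounds (\ref{c1})--(\ref{c3}) hold with probability tending to one.
\end{lem}

\pf{Lemma \ref{LC}}
Let $\Delta$, $\hat\Delta$, $\check\Delta$ be the arrays attached to $G$, $\hat G$, $\check GF$. They are admissible. The entries of $\hat\Delta$ and $\check\Delta$ differ from those of $\Delta$ by $\tO(D/n)$ on the diagonal and by $\tO(w_jw_kD/n^{3/2})$ off it. Let $\phi_k$, $\psi_k$, $\phi_k'$ be the columns of $\Phi$, $\Phi_0$, $\Phi'$. Lemma \ref{LP} applies to $(\hat\Delta,\phi_k)$ and to $(\check\Delta,\psi_k)$, with the same eigenvalues, and
\begin{equation}\label{gram}
\Phi^T(I+\hat\Delta)\Phi=\Phi_0^T(I+\check\Delta)\Phi_0={\rm diag}(\hat\lambda_k/\lambda_k).
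\end{equation}
As $\|\check\Delta\|_\infty\le10D\varepsilon_n\to0$ and $\Phi'^T\Phi'=\Phi_0^T\Phi_0$, the first bound in (\ref{c3}) follows. For a unit vector $v$ orthogonal to the range of $\hat E_0$,
$$\langle\Gamma v,v\rangle\le\hat\lambda_D+10\varepsilon_n\|\Gamma^{1/2}v\|_w^2\le2\lambda_D+C\varepsilon_nD\big(\langle\Gamma v,v\rangle+\lambda_D\big),$$
which gives the second.

\emph{Coordinates beyond $D$.} Below, $j,k\le D<l$. Let $\Delta_1$ be the leading $D\times D$ block of $\Delta$. We have $(\Delta_{lk})=n^{-1/2}\Xi(I+\Delta_1)^{1/2}$ and $\Xi_{lk}=\tO(w_l)$. Since $|\sqrt{1+x}-1|\le|x|$, the columns of $(I+\Delta_1)^{1/2}-I$ have norm $\tO(\sqrt{D/n})$. Therefore both $\hat\Delta_{lk}$ and $(\hat\Delta\phi_k)_l$ equal $\Xi_{lk}/\sqrt n+\tO(w_lD/n)$, and
\begin{equation}\label{tail}
\phi_{lk}=\Theta_{lk}+\tO(c_{lk}w_lD/n).
\end{equation}
Put $\nu_{jk}=\tau_k/n$ for $j\ne k$ and $\nu_{kk}=D/n$. Then $\sum_{j,k}\nu_{jk}^2=\tO(D^3/n^2)$ and $\nu_{jk}\ge D^2/n^{3/2}$. Bernstein's inequality, with (\ref{sums1}) and (\ref{sums2}), shows that
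\begin{equation}\label{xi}
|(\Xi^T\Theta)_{jk}|+|(\Xi'^T\Theta)_{jk}|=\tO(\sqrt n\,\nu_{jk}).
\end{equation}
The next two sums differ from $n^{-1/2}(\Xi^T\Theta)_{jk}$ by $\tO(D^2/n^{3/2})$, so
\begin{equation}\label{cross}
\sum_{l>D}\hat\Delta_{jl}\phi_{lk}=\tO(\nu_{jk}),\qquad\sum_{l>D}(\hat\Delta\phi_j)_l\,\phi_{lk}=\tO(\nu_{jk}).
\end{equation}

\emph{The first $D$ coordinates.} Let $z_k=(\phi_{jk}-\psi_{jk})_{j\le D}$ and
\begin{align*}
N_{jk}&=(\hat\Delta\phi_k)_j-(\check\Delta\psi_k)_j\\
&=\sum_{l>D}\hat\Delta_{jl}\phi_{lk}+\sum_{m\le D}(\hat\Delta_{jm}-\check\Delta_{jm})\phi_{mk}+(\check\Delta z_k)_j.
\end{align*}
The middle sum is $\tO(\nu_{jk})$, because $\phi_{jk}=\tO(D/\sqrt n)$ for $j\ne k$. Hence
$$|N_{jk}|\le\tO(\nu_{jk})+10\varepsilon_n\|z_k\|_w.$$
Since the eigenvalues coincide, subtracting the two versions of (\ref{eig}) gives $|z_{jk}|\le2|c_{jk}N_{jk}|$ for $j\ne k$, and
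$$|z_{kk}|\le|\phi_{kk}^2-\psi_{kk}^2|\le\tO(\tau_k^2/n)+\tO(D/\sqrt n)\|z_k\|_w.$$
Summing over $j$ and absorbing the small multiples of $\|z_k\|_w$, we get
\begin{equation}\label{head}
\|z_k\|_w=\tO(D\tau_k/n),\qquad N_{jk}=\tO(\nu_{jk}).
\end{equation}
By (\ref{gram}), the $(j,k)$ entry of $\Phi'^T\Phi'-\Phi^T\Phi$ is
$$(\Phi_0^TN)_{jk}+\sum_{m\le D}z_{mj}(\hat\Delta\phi_k)_m+\sum_{l>D}\phi_{lj}(\hat\Delta\phi_k)_l=(\Phi_0^TN)_{jk}+\tO(\nu_{kj}).$$
As $\|\Phi_0\|_\infty\le2$, this matrix has Hilbert--Schmidt norm $\tO(D^{3/2}/n)$.

\emph{Conclusion.} Put $\tn v=\|v\|+D^{-1/2}\|v\|_w$. By admissibility, $\|\hat Gv\|\le C\sqrt n\,\tn v$. By (\ref{sums1}) and (\ref{sums2}), $\tn{(c_{lk}w_l)_{l>D}}=\tO(\tau_k)$, so the columns of $\Theta$ satisfy $\tn{\Theta_k}=\tO(\tau_k/\sqrt n)$. Write
$$\phi_k-\phi_k'=\binom{z_k}{(\phi_{lk}-\Theta_{lk})_{l>D}}-\binom0{\Theta\psi_k-\Theta_k}+\binom I\Theta y_k,$$
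where $y_k=\big(I-(I+\Theta^T\Theta)^{-1/2}\big)\psi_k$. Each of the three terms is $\tO(D\tau_k/n)$ in the norm $\tn\cdot$. For the first, use (\ref{tail}) and (\ref{head}). For the second, use Lemma \ref{LP} and the second bound in (\ref{sums1}). The third is at most $3\|y_k\|\le3\|\Theta\|_2\|\Theta\psi_k\|$. Thus
\begin{equation}\label{col}
\|\phi_k-\phi_k'\|+n^{-1/2}\|\hat G(\phi_k-\phi_k')\|=\tO(D\tau_k/n).
\end{equation}
Finally, $A-A'=\hat G(\Phi-\Phi')+(\hat G-\check G)\Phi'$, and
$$(G-G^\circ)\Phi'=O(\Xi-\Xi')^T\Theta(I+\Theta^T\Theta)^{-1/2}\Phi_0.$$
So (\ref{close}) and (\ref{xi}) give $\|(\hat G-\check G)\Phi'\|_2=\tO(D^{3/2}/\sqrt n)$. Sum the squares of (\ref{col}) over $k$, with and without the weights $\lambda_k$, and use (\ref{sums3}). This gives (\ref{c1}) and (\ref{c2}).\fin

\begin{thebibliography}{99}

\bibitem{BM} G. Biau and A. Mas. PCA-kernel estimation. \emph{Statistics \& Risk Modeling}, 29:19--46, 2012. arXiv:1003.5089.

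\bibitem{Bog} V.I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Cru} A.B. Cruzeiro. \'Equations diff\'erentielles sur l'espace de Wiener et formules de Cameron--Martin non-lin\'eaires. \emph{Journal of Functional Analysis}, 54:206--227, 1983.

\bibitem{DPR} J. Dauxois, A. Pousse and Y. Romain. Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. \emph{Journal of Multivariate Analysis}, 12:136--154, 1982.

\bibitem{DS} K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland, 2001.

\bibitem{DK} C. Davis and W.M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7:1--46, 1970.

\bibitem{Dur} J. Durbin. Weak convergence of the sample distribution function when parameters are estimated. \emph{The Annals of Statistics}, 1:279--290, 1973.

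\bibitem{EIT} S. Eckstein, A. Iske and M. Trabs. Dimensionality reduction and Wasserstein stability for kernel regression. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2203.09347.

\bibitem{FRS} L. Forzani, D. Rodriguez and M. Sued. Asymptotic results for nonparametric regression estimators after sufficient dimension reduction estimation. arXiv:2306.10537, 2023.

\bibitem{HH} P. Hall and J.L. Horowitz. Methodology and convergence rates for functional linear regression. \emph{The Annals of Statistics}, 35:70--91, 2007.

\bibitem{JW} M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. \emph{Advances in Mathematics}, 412, 2023.

\bibitem{Jol} I.T. Jolliffe. \emph{Principal Component Analysis}, 2nd edition. Springer, 2002.

\bibitem{Law} D.N. Lawley. Tests of significance for the latent roots of covariance and correlation matrices. \emph{Biometrika}, 43:128--136, 1956.

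\bibitem{LZW} S. Lee, F. Zou and F.A. Wright. Convergence and prediction of principal component scores in high-dimensional settings. \emph{The Annals of Statistics}, 38:3605--3629, 2010.

\bibitem{MRS} E. Mammen, C. Rothe and M. Schienle. Nonparametric regression with nonparametrically generated covariates. \emph{The Annals of Statistics}, 40:1132--1170, 2012.

\bibitem{MR} A. Mas and F. Ruymgaart. High-dimensional principal projections. \emph{Complex Analysis and Operator Theory}, 9:35--63, 2015.

\bibitem{MoR} A. Moscovich and S. Rosset. On the cross-validation bias due to unsupervised preprocessing. \emph{Journal of the Royal Statistical Society, Series B}, 84, 2022. arXiv:1901.08974.

\bibitem{Ram} R. Ramer. On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis}, 15:166--187, 1974.

\bibitem{TF} T. Tarpey and B. Flury. Self-consistency: a fundamental concept in statistics. \emph{Statistical Science}, 11:229--243, 1996.

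\bibitem{vdV} A.W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
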